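\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Mhat}{\widehat{\mathcal{M}}_n(\alpha)}
\newcommand{\What}{\widehat{\mathcal{W}}_{\Mhat}}
\DeclareMathOperator*{\argmax}{argmax}

\title{\bf Safe Policy Learning through Coupling:\\ A Short Proof of Statistical Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed scoring rules guide many public decisions, and data collected under one rule do not reveal what would have happened under another. Ben-Michael, Greiner, Imai, and Jiang proposed learning a replacement rule by maximizing its worst-case empirical utility. They bounded its loss relative to the existing rule (statistical safety) and relative to the best rule in a class (the optimality gap). We give a short proof of both theorems from Jensen's and Markov's inequalities. The main step is a coupling under which the sampling error for each action is exactly a constant times the conditional expectation of a Rademacher process. This one identity replaces both the symmetrization and the contraction arguments of existing proofs. It gives the theorems with smaller constants, and the constant on the complexity term is the best possible.
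\end{abstract}

\section{Introduction}

Courts, hospitals, and welfare agencies often act on the advice of a published scoring rule. Before replacing such a rule with one learned from data, a policy maker will want evidence that the change does no harm. This evidence is hard to supply, because a deterministic rule never tries a second action on the same kind of case.

This paper concerns the solution of \citet{BGIJ}, who were motivated by pre-trial risk assessment. They form a confidence set of outcome models and select the policy whose worst-case empirical value over this set is largest (Section~\ref{sec:setup}). Their main theorem states that, with high probability, this policy loses to the status quo by at most a Rademacher complexity term plus a term of order $n^{-1/2}$. A companion theorem compares it with the best policy in the class.

The difficulty in both theorems is that the sampling error is weighted by utilities that depend on the data, whereas the bound involves only the policies and independent random signs. Existing arguments connect the two in stages. A symmetrization inequality introduces the signs, and a contraction inequality then removes the weights.

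We instead turn the weights themselves into the signs (Section~\ref{sec:safety}). For each unit, a fair coin decides whether to keep it or to replace it with a fresh unit whose weight is negated. We then round the weight to $\pm1$ without bias. The result is a Rademacher sample, and averaging over the added randomness returns one half of the sampling error. Both theorems follow from this identity and a single bounded differences estimate.

The complete proof is in Appendix~\ref{sec:main_proof} and quotes no result from empirical process theory. It recovers both theorems at full strength, after a necessary correction to one index in the definition of the utility bound. We discuss what it leaves unchanged in Section~\ref{sec:discussion}.

\section{Policy Learning with a Deterministic Baseline}
\label{sec:setup}

\subsection{Notation and setup}

We work in the setting of \citet{BGIJ}. There are $K\ge2$ actions, $\cA=\{0,\ldots,K-1\}$, and $n$ independent and identically distributed units. Unit $i$ has covariates $X_i\in\cX$ and potential outcomes $Y_i(a)\in\{0,1\}$ for $a\in\cA$. A policy is a map $\pi:\cX\to\cA$, and we write $\pi(x,a)=\one\{\pi(x)=a\}$. The data are generated under a known baseline policy $\tilde\pi$, so we observe $X_i$ and $Y_i=Y_i(\tilde\pi(X_i))$.

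Outcome $y$ under action $a$ has utility $u(y,a)$. Set $u(a)=u(1,a)-u(0,a)$, $c(a)=u(0,a)$, and\footnote{\citet{BGIJ} print this maximum over $a\in\{0,1\}$, which is the same when $K=2$. For $K>2$ it must be read as a maximum over all actions, since otherwise both theorems fail (Proposition~\ref{prop:constant}).}
\[
 C=\max_{y\in\{0,1\},\,a\in\cA}|u(y,a)|.
\]
We assume $C>0$, as otherwise all policies have value zero. With $m^\ast(a,x)=\E[Y(a)\mid X=x]$, the value of a policy is
\[
 V(\pi)=\E\left[\sum_{a\in\cA}\pi(X,a)\{u(a)m^\ast(a,X)+c(a)\}\right].
\]
We fix a policy class $\Pi$ and call any $\pi^\ast\in\argmax_{\pi\in\Pi}V(\pi)$ an oracle policy. As usual, all functions, suprema, and events below are taken to be measurable.

\subsection{The empirical safe policy}

The data identify $m^\ast(a,x)$ only when $a=\tilde\pi(x)$. A model $m:\cA\times\cX\to[0,1]$ fills in the other entries and gives the empirical value
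\begin{equation}
 \label{eq:value}
 \hat V(\pi,m)=\frac1n\sum_{i=1}^n\sum_{a\in\cA}\pi(X_i,a)
 \Big\{u(a)\big[\tilde\pi(X_i,a)Y_i+\{1-\tilde\pi(X_i,a)\}m(a,X_i)\big]+c(a)\Big\}.
\end{equation}
Let $\cM$ consist of the models in a chosen class $\cF$ that match the identified entries. Let $\Mhat$ be a data-dependent set of models satisfying
\begin{equation}
 \label{eq:coverage}
 P\big(\cM\subseteq\Mhat\big)\ge1-\alpha.
\end{equation}
An empirical safe policy is any
\begin{equation}
 \label{eq:maximin}
 \hat\pi\in\argmax_{\pi\in\Pi}\hat V^{\inf}(\pi),
 \qquad\text{where}\quad
 \hat V^{\inf}(\pi)=\inf_{m\in\Mhat}\hat V(\pi,m).
\end{equation}
Since $\hat V(\tilde\pi,m)$ does not depend on $m$, this is the same as maximizing the worst-case improvement over the baseline. Criteria of this kind are standard in treatment choice under partial identification \citep[e.g.,][]{Manski2005}. They have also been used with unmeasured confounding \citep{Kallus2018} and in regression discontinuity designs \citep{Zhang2022}.

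\section{Statistical Safety through Coupling}
\label{sec:safety}

We first state the two guarantees and check that they contain the original ones. We then describe the coupling and compare it with earlier arguments.

\subsection{Finite sample statistical properties}

For a class $\cG$ of functions on $\cX$, define the Rademacher complexity
\[
 \cR_n(\cG)=\E\left[\sup_{g\in\cG}\left|\frac1n\sum_{i=1}^n\varepsilon_i g(X_i)\right|\right],
\]
where the $\varepsilon_i$ are independent fair signs, independent of the covariates. Let $\Pi_a=\{\pi(\cdot,a):\pi\in\Pi\}$. Both guarantees have the error term
\[
 r_n(\delta)=2C\sum_{a\in\cA}\cR_n(\Pi_a)+4C\sqrt{\frac2n\log\frac1\delta}.
\]

\begin{theorem}[Statistical safety]
\label{thm:safety}
Suppose that $\tilde\pi\in\Pi$ and $m^\ast\in\cM$, and let $0<\delta<1$. With probability at least $1-\alpha-\delta$,
\[
 V(\tilde\pi)-V(\hat\pi)\le r_n(\delta).
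\]
\end{theorem}

Because $K\ge2$, we have $2K\le6(K-1)$ and $4\sqrt2\le12(K-1)$. Hence
\begin{equation}
 \label{eq:original}
 r_n(\delta)\le6C(K-1)\left[\max_{a\in\cA}\cR_n(\Pi_a)+2\sqrt{\frac1n\log\frac{K-1}{\delta}}\right].
\end{equation}
The right side is the bound in Theorem~1 of \citet{BGIJ}, which is stated for $\delta\le e^{-1}$. Theorem~\ref{thm:safety} therefore implies that result, and it removes $K$ from the confidence term. Proposition~\ref{prop:sharp} shows that the coefficient $2C$ on the complexity term cannot be lowered.

A comparison with the oracle must also account for the outcomes that the data leave undetermined. For a function $h$ on $\cA\times\cX$, the width of the empirical model class in the direction $h$ is
\[
 \What(h)=\sup_{m,m'\in\Mhat}\frac1n\sum_{i=1}^n\sum_{a\in\cA}h(a,X_i)\{m(a,X_i)-m'(a,X_i)\}.
\]
We write $u\pi(1-\tilde\pi)$ for the function $(a,x)\mapsto u(a)\pi(x,a)\{1-\tilde\pi(x,a)\}$.

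\begin{theorem}[Optimality gap]
\label{thm:gap}
Suppose that $m^\ast\in\cM$, and let $0<\delta<1$. With probability at least $1-\alpha-\delta$,
\[
 V(\pi^\ast)-V(\hat\pi)\le\What\big(u\pi^\ast(1-\tilde\pi)\big)+r_n(\delta).
\]
\end{theorem}

Theorem~2 of \citet{BGIJ} assumes in addition that $u(a)$ equals a constant $u>0$. In that case $u\le2C$, so the width term is at most $2C\,\What(\pi^\ast(1-\tilde\pi))$. Together with Eqn~\eqref{eq:original}, this gives their bound.

\subsection{Representing the sampling error with random signs}
\label{sec:coupling}

When $m^\ast\in\Mhat$, the worst-case empirical value of a policy is at most its empirical value under the true model. This observation is the usual starting point for robust and pessimistic policy learning \citep[e.g.,][]{Kallus2018,BGIJ,Jin2022}. Combined with the method of bounded differences \citep{Azuma1967,McDiarmid1989}, it reduces both theorems to the inequality
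\begin{equation}
 \label{eq:target}
 \E\left[\sup_{g\in\cG}\frac1n\sum_{i=1}^n\big\{W_ig(X_i)-\E[Wg(X)]\big\}\right]\le2\cR_n(\cG).
\end{equation}
Here $\cG=\Pi_a$, and $W_i\in[-1,1]$ is a rescaled utility that need not be centered or independent of $X_i$.

Inequality~\eqref{eq:target} is well known, and its standard proof has four steps:
\begin{enumerate}
\item[(i)] replace the expectation by an independent sample, using Jensen's inequality;
\item[(ii)] insert random signs, using the exchangeability of the two samples;
\item[(iii)] split the supremum to separate the samples again;
\item[(iv)] remove the weights with a contraction principle, which needs a proof of its own \citep[Theorem~4.4 or 4.12]{Ledoux1991}.
\end{enumerate}
This is the shortest earlier route that we know to guarantees of the present type; see \citet{Bartlett2002} for the general method and \citet{Gao2023} for its use in robust policy improvement. \citet{BGIJ} obtain steps (i)--(iii) from a uniform law in \citet{Wainwright2019} and then apply step (iv). They also subtract a reference action, bound its contribution by a second moment calculation, and take a union bound over the other actions.\footnote{The proof of their Lemma~B.1 bounds a deviation by $2\cR_n(\cF_a)+t$ and shows that $\cR_n(\cF_a)\le3C\cR_n(\Pi_a)$, but then carries forward the coefficient $3C$ rather than $6C$. Eqn~\eqref{eq:original} confirms that the constants in their two theorems are nonetheless valid.}

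We replace steps (i)--(iv) with one identity and one use of Jensen's inequality. The coin toss and rounding described in the introduction produce a covariate $X_i^\circ$ and a sign $\varepsilon_i$ such that, for every bounded $g$,
\[
 W_ig(X_i)-\E[Wg(X)]=2\,\E[\varepsilon_ig(X_i^\circ)\mid\text{data}].
\]
We use this identity twice. Its left side has mean zero for every $g$, which forces $\varepsilon_i$ to be a fair sign independent of $X_i^\circ$. Averaging it over $i$ and moving the supremum inside the conditional expectation then gives Eqn~\eqref{eq:target}.

The ingredients have precedents. The independent copy comes from classical symmetrization \citep{Vapnik1971,Gine1984}, and reversing the labels of half a sample underlies the maximum discrepancy of \citet{BBL2002}. Averaging over random selectors is familiar from decoupling \citep[Section~6.1]{Vershynin2018}. Rounding a bounded variable to its endpoints is the convexity argument of \citet{Hoeffding1963}, which also lies behind the linear contraction principle. Comparing two laws through a conditional expectation is the viewpoint of \citet{Strassen1965}. Recently, \citet[Proposition~5 and Corollary~6]{Khribch2026} used rounding as an explicit coupling and gave a contraction principle that avoids symmetrization, for centered multipliers independent of the design. Our contribution is to combine these ideas into one identity for uncentered weights that depend on the covariates, a form we have not seen elsewhere.

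\section{Discussion}
\label{sec:discussion}

The statistical safety of the maximin policy rests on three facts. The worst case is no better than the truth, the sampling error for each action is an average of Rademacher processes, and no single unit has much influence. The coupling shortens the proof of the second fact. The arguments for the other two are classical, and we include them in full. A careful use of steps (i)--(iv) would give the same constants, so the benefit of the coupling is the shorter proof.

The substantive limitations of the method remain. In particular, the guarantees require $m^\ast\in\cM$, and the width in Theorem~\ref{thm:gap} need not vanish as the sample grows. We have also not revisited the supplementary bounds of \citet{BGIJ} for plug-in model classes ($\alpha=1$), for which Eqn~\eqref{eq:coverage} carries no information.

\appendix
\numberwithin{equation}{section}

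\section{Additional theoretical results}

The two results in this section concern the form of the bounds. Neither is used to prove Theorems~\ref{thm:safety} and~\ref{thm:gap}.

\begin{proposition}[Sharpness of the complexity term]
\label{prop:sharp}
For every $K\ge2$, $n\ge1$, and $C>0$, there are a problem satisfying the assumptions of Theorem~\ref{thm:safety} and a solution $\hat\pi$ of Eqn~\eqref{eq:maximin} such that, for every sample,
\[
 V(\tilde\pi)-V(\hat\pi)\ge2C\left(1-\frac1n\right),
 \qquad\text{while}\qquad
 K\max_{a\in\cA}\cR_n(\Pi_a)\le1+\sqrt{\frac{K}{2n}}.
\]
\end{proposition}

Letting $n\to\infty$ shows that, for each $K$, the coefficient $2C$ in $r_n(\delta)$ is the smallest one valid for all solutions of Eqn~\eqref{eq:maximin}.

\begin{proposition}[The utility bound must cover all actions]
\label{prop:constant}
If $C$ is replaced by $\max_{y,a\in\{0,1\}}|u(y,a)|$, then Theorems~1 and~2 of \citet{BGIJ} fail for $K=3$.
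\end{proposition}

\section{Proofs}

\subsection{Statistical safety and the optimality gap}
\label{sec:main_proof}

\begin{lemma}[Coupling]
\label{lem:coupling}
Let $S=(X_i,W_i)_{i\le n}$ be independent copies of a pair $(X,W)$ with $|W|\le1$. Then Eqn~\eqref{eq:target} holds for any class $\cG$ of functions from $\cX$ to $[0,1]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Independently for each $i$, draw a fresh copy $(X_i',W_i')$ of $(X,W)$, toss a fair coin, and set
\[
 (X_i^\circ,W_i^\circ)=
 \begin{cases}
 (X_i,W_i)&\text{on heads},\\
 (X_i',-W_i')&\text{on tails}.
 \end{cases}
\]
Then draw $\varepsilon_i=\pm1$ with probabilities $(1\pm W_i^\circ)/2$, so that its conditional mean is $W_i^\circ$. For every bounded measurable $g$,
\begin{equation}
 \label{eq:identity}
 \E[\varepsilon_ig(X_i^\circ)\mid S]=\tfrac12W_ig(X_i)-\tfrac12\E[Wg(X)].
\end{equation}
The right side has mean zero for every such $g$, so $\E[\varepsilon_i\mid X_i^\circ]=0$. That is, $\varepsilon_i$ is a fair sign independent of $X_i^\circ$. Also, $X_i^\circ$ has the law of $X$, and the pairs $(X_i^\circ,\varepsilon_i)$ are independent across $i$. They therefore have the joint law used to define $\cR_n(\cG)$. By Eqn~\eqref{eq:identity} and Jensen's inequality, the left side of Eqn~\eqref{eq:target} equals
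\[
 2\,\E\sup_{g\in\cG}\E\left[\frac1n\sum_{i=1}^n\varepsilon_ig(X_i^\circ)\,\middle|\,S\right]
 \le2\,\E\sup_{g\in\cG}\left|\frac1n\sum_{i=1}^n\varepsilon_ig(X_i^\circ)\right|
 =2\cR_n(\cG).\qedhere
\]
\end{proof}

The next lemma and its proof are classical \citep{Hoeffding1963,Azuma1967,McDiarmid1989}.

\begin{lemma}[Bounded differences]
\label{lem:differences}
Let $\Phi$ be a function of independent variables $O_1,\ldots,O_n$ that changes by at most $b>0$ when any one of them is changed. Then $\Phi\le\E\Phi+b\sqrt{2n\log(1/\delta)}$ with probability at least $1-\delta$, for any $0<\delta<1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:differences}]
Write $\E_i$ for expectation given $O_1,\ldots,O_i$, and let $\Phi_i$ be $\Phi$ with $O_i$ replaced by an independent copy. The increment $D_i=\E_i\Phi-\E_{i-1}\Phi=\E_i[\Phi-\Phi_i]$ satisfies $|D_i|\le b$ and $\E_{i-1}D_i=0$. By convexity, $e^{\lambda D_i}\le\cosh(\lambda b)+(D_i/b)\sinh(\lambda b)$, so $\E_{i-1}e^{\lambda D_i}\le\cosh(\lambda b)\le e^{\lambda^2b^2/2}$. Iterating gives $\E e^{\lambda(\Phi-\E\Phi)}\le e^{n\lambda^2b^2/2}$. Markov's inequality with $\lambda=t/(nb^2)$ yields $P(\Phi-\E\Phi>t)\le e^{-t^2/(2nb^2)}$ for $t>0$, which is the claim.
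\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:safety} and~\ref{thm:gap}]
Fix a comparison policy $\pi_0\in\Pi$, and define
\[
 \Delta(\pi)=\hat V(\pi,m^\ast)-V(\pi),\qquad
 \Phi=\sup_{\pi\in\Pi}\Delta(\pi)-\Delta(\pi_0),\qquad
 w=\What\big(u\pi_0(1-\tilde\pi)\big).
\]
By Eqn~\eqref{eq:value}, $w$ is the supremum minus the infimum of $\hat V(\pi_0,m)$ over $m\in\Mhat$. With probability at least $1-\alpha$ we have $m^\ast\in\Mhat$, and then
\[
 \hat V(\pi_0,m^\ast)-w\le\hat V^{\inf}(\pi_0)\le\hat V^{\inf}(\hat\pi)\le\hat V(\hat\pi,m^\ast).
\]
On this event,
\begin{equation}
 \label{eq:basic}
 V(\pi_0)-V(\hat\pi)\le w+\Delta(\hat\pi)-\Delta(\pi_0)\le w+\Phi.
\end{equation}

To bound $\Phi$, let $U_i(a)$ be the term in large braces in Eqn~\eqref{eq:value} at $m=m^\ast$, so that
\[
 \hat V(\pi,m^\ast)=\sum_{a\in\cA}\frac1n\sum_{i=1}^nU_i(a)\pi(X_i,a)=\frac1n\sum_{i=1}^nU_i(\pi(X_i)).
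\]
Each $U_i(a)$ is a function of $(X_i,Y_i)$ and a convex combination of $u(0,a)$ and $u(1,a)$, so $|U_i(a)|\le C$. Moreover, $\E[U_i(a)\mid X_i]=u(a)m^\ast(a,X_i)+c(a)$, so $\E\hat V(\pi,m^\ast)=V(\pi)$ for every fixed $\pi$. Taking the supremum separately for each action and applying Lemma~\ref{lem:coupling} with $W_i=U_i(a)/C$ and $\cG=\Pi_a$ gives
\[
 \E\Phi=\E\sup_{\pi\in\Pi}\Delta(\pi)\le2C\sum_{a\in\cA}\cR_n(\Pi_a).
\]
Changing one observation moves every $\Delta(\pi)$ by at most $2C/n$, and hence moves $\Phi$ by at most $4C/n$. By Lemma~\ref{lem:differences}, $\Phi\le r_n(\delta)$ with probability at least $1-\delta$.

Combining this with Eqn~\eqref{eq:basic} gives $V(\pi_0)-V(\hat\pi)\le w+r_n(\delta)$ with probability at least $1-\alpha-\delta$. The choice $\pi_0=\pi^\ast$ is Theorem~\ref{thm:gap}. The choice $\pi_0=\tilde\pi$ is Theorem~\ref{thm:safety}, because $\tilde\pi(1-\tilde\pi)=0$ makes $w=0$.
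\end{proof}

\subsection{Additional results}

In both examples we take $\cF=\cM=\Mhat=\{m^\ast\}$. Eqn~\eqref{eq:coverage} then holds for every $\alpha$, and all widths are zero.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $X$ be uniform on $\cA\times\{1,\ldots,n^2\}$, and let $\tilde\pi(x)$ be the first coordinate of $x$. Let $\Pi$ consist of all policies with $\pi(x)\in\{\tilde\pi(x),\tilde\pi(x)+1\}$ for every $x$, where actions are added modulo $K$. Set $Y(a)=\one\{a=\tilde\pi(X)\}$ and $u(y,a)=C(2y-1)$. The baseline action then earns $C$, and every other action earns $-C$.

Let $\hat\pi$ equal $\tilde\pi$ at the observed covariate values and $\tilde\pi+1$ elsewhere. Its empirical value is $C$, so it solves Eqn~\eqref{eq:maximin}. The observed values have total probability at most $1/n$, which gives the first claim.

Every $g\in\Pi_a$ is $\{0,1\}$-valued and vanishes outside the set $\{x:\tilde\pi(x)\in\{a-1,a\}\}$, which has probability $2/K$. Let $N_\pm$ count the indices with $X_i$ in this set and $\varepsilon_i=\pm1$. Then
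\[
 \left|\sum_{i=1}^n\varepsilon_ig(X_i)\right|\le\max(N_+,N_-)=\frac{N_++N_-+|N_+-N_-|}{2}.
\]
Since $\E[N_++N_-]=\E[(N_+-N_-)^2]=2n/K$, we obtain $\cR_n(\Pi_a)\le1/K+1/\sqrt{2Kn}$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Take $n=1$, $\cX=\{0,1\}$, $P(X=0)=0.4$, and $Y(a)=0$ for all $a$. Let $u(y,a)=y-1000\cdot\one\{a=2\}$, so that $u(a)=1$ for all $a$ and the restricted maximum equals $1$. Let $\Pi=\{\tilde\pi,\pi'\}$, where $\tilde\pi(x)=2\cdot\one\{x=0\}$ and $\pi'(x)=2\cdot\one\{x=1\}$. Then $V(\tilde\pi)=-400$ and $V(\pi')=-600$, so $\pi^\ast=\tilde\pi$.

With probability $0.4$ we observe $X_1=0$. In that case $\hat\pi=\pi'$ and the loss is $200$. For $\alpha=0.05$ and $\delta=0.3$, both theorems would bound the loss by at most $12\{1+2\sqrt{\log(20/3)}\}<46$, except on an event of probability at most $0.35$.
\end{proof}

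\end{document}
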